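# AN ACCELERATED SUCCESSIVE LINEARIZATION METHOD FOR NONLINEAR SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the successive linearization method of Kanzow, Nagel and Fukushima by adding momentum and changing the treatment of the penalty term. The new method uses first derivatives only and solves one convex subproblem per step. If the iterates are bounded and a regularity condition of error bound type holds at their accumulation points, then all these points are KKT points. No assumption on the steps is needed. If, in addition, the second derivatives are locally Lipschitz continuous, then $O(\varepsilon^{-11/6})$ steps reduce the gradient of the Lagrangian, the constraint violation and the complementarity products to $\varepsilon$. The constant depends on Lipschitz constants, the initial merit gap and the final penalty parameter, but not otherwise on the matrix size or the number of constraints. The constraints may be nonconvex and degenerate. If the tolerance for violation and complementarity is relaxed to $\sqrt\varepsilon$, the bound becomes $O(\varepsilon^{-7/4})$, which is the optimal dimension-free order for deterministic first-order methods.

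**Key Words.** Nonlinear semidefinite programs, successive linearization method, momentum, error bound, global convergence, worst-case complexity.

## 1 Introduction

The subject of this paper is the nonlinear semidefinite program

$$\min_{X\in\mathcal S^{n\times n}} f(X)\quad\text{s.t.}\quad g(X)\in -K,\ \ X\succeq0. \tag{1}$$

Here $\mathcal S^{n\times n}$ is the space of symmetric matrices, $f:\mathcal S^{n\times n}\to\mathbb R$ and $g:\mathcal S^{n\times n}\to\mathbb R^m$ are continuously differentiable, and $K\subseteq\mathbb R^m$ is a closed convex cone. The choice $K=\mathbb R^m_+$ gives the constraints $g(X)\le0$. Other choices give equations and nonlinear matrix inequalities.

For $K=\mathbb R^m_+$, Kanzow, Nagel and Fukushima [8] proposed a successive linearization method. Their main result [8, Theorem 4.4] says that all its accumulation points are stationary under four assumptions:

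- (A.1) The iterates are bounded.
- (A.2) The steps, multiplied by the regularization parameters, are bounded.
- (A.3) The steps tend to zero.
- (A.4) Each accumulation point $X^*$ satisfies the extended Mangasarian–Fromovitz condition: if $\lambda\ge0$ vanishes wherever $g_i(X^*)<0$, and $U:=Dg(X^*)^*\lambda$ satisfies $U\succeq0$ and $\langle U,X^*\rangle=0$, then $\lambda=0$.

They ask whether (A.2) and (A.3) can be weakened. Dropping both requires a change of the method. To see this, take $n=m=1$, $g(X)=\frac12-e^{-X}$ and $X^0=2$. Condition (A.4) holds everywhere, but the linearization of $g$ at $X^0$ is at least $\frac12-3e^{-2}>0$ on $X\ge0$. The method of [8] therefore never leaves the infeasible point $X^0$.

Later methods avoid assumptions on the steps when the derivatives are Lipschitz continuous [3, 4], and weaker constraint qualifications are studied in [1, 2]. As to efficiency, exact penalty methods based on linearization need $O(\varepsilon^{-2})$ subproblems to reach accuracy $\varepsilon$ if the penalty parameter stays bounded; see [6] and the recent paper [16].

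Without constraints, a Lipschitz continuous Hessian allows first-order methods to lower the exponent to $7/4$ [5, 9, 11], and this is optimal [15]. With nonconvex inequality constraints, the exponent $7/4$ is obtained in [7] for Fritz John points, using second derivatives. The preprint [17] carries unconstrained rates over to scalar inequality constraints, using strictly feasible iterates and local reformulations built from factorizations of constraint Jacobians. On the other hand, [18] shows that constraints can force $\Omega(\varepsilon^{-2})$ gradient evaluations in spite of higher-order smoothness. The measure of stationarity thus matters, and we specify ours below.

We present one algorithm with the following two properties.

First, it has the convergence property of [8, Theorem 4.4] for continuously differentiable data under (A.1) and a condition weaker than (A.4). Assumptions (A.2) and (A.3) are not needed (Theorem 3.5).

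Second, suppose in addition that the second derivatives are locally Lipschitz continuous. Then the algorithm reaches accuracy $\varepsilon$ in the gradient of the Lagrangian, and accuracy $\delta=\varepsilon^\tau$ in feasibility and complementarity, within

$$O\big(\varepsilon^{-5/3}\delta^{-1/6}\big)$$

subproblems, where $\tau\in[\frac12,2]$ is chosen by the user (Theorem 4.2 and Corollary 4.3). This is our main result. For $\delta=\varepsilon$ it gives $O(\varepsilon^{-11/6})$. To our knowledge, this is the first exponent below $2$ for a first-order method that allows degenerate nonconvex constraints and whose constant does not involve $n$ or $m$.

We now make the notion of accuracy precise. Let $K^*$ be the dual cone of $K$. For $u\in\mathbb R^m$, let $u_+$ be the projection of $u$ onto $K^*$, and put $u_-:=u_+-u\in K$. With $Y_\alpha:=\{y\in K^*:\|y\|\le\alpha\}$, we have

$$\alpha\|u_+\|=\alpha\operatorname{dist}(u,-K)=\max_{y\in Y_\alpha}\langle y,u\rangle .$$

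The constraint violation, the penalty function and the Lagrangian are

$$v(X):=\|g(X)_+\|,\qquad p_\alpha:=f+\alpha v,\qquad \mathcal L(X,\lambda,U):=f(X)+\langle\lambda,g(X)\rangle-\langle U,X\rangle .$$

By a *triple* we always mean $T=(X,\lambda,U)$ with $X\succeq0$, $\lambda\in K^*$ and $U\succeq0$. It is *$(\varepsilon,\delta)$-stationary* if

$$\operatorname{res}(T):=\|Df(X)+Dg(X)^*\lambda-U\|\le\varepsilon,\qquad v(X)\le\delta,\qquad \langle\lambda,g(X)_-\rangle+\langle U,X\rangle\le\delta. \tag{2}$$

For $\varepsilon=\delta=0$ these are the KKT conditions, and $X$ is then a *stationary point* of (1). For $K=\mathbb R^m_+$, (2) implies $\sum_i|\lambda_ig_i(X)|\le(1+\|\lambda\|)\delta$. Complementarity is thus measured by products, as in [2, 7, 10]. This is less demanding than a projected gradient residual of the same size: for $n=1$ and $X=U=\sqrt\delta$, that residual equals $\sqrt\delta$. We claim no exponent below $2$ for the projected gradient residual.

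For a triple with $\lambda\in Y_\alpha$, we also use

$$\operatorname{gap}(T):=p_\alpha(X)-\mathcal L(T)=\big(\alpha v(X)-\langle\lambda,g(X)_+\rangle\big)+\langle\lambda,g(X)_-\rangle+\langle U,X\rangle . \tag{3}$$

All three terms on the right are nonnegative.

Section 2 states the algorithm and shows that it is well-defined. Section 3 treats global convergence and Section 4 treats complexity. Section 5 lists some limitations, and Appendix A writes the subproblem as a conic program.

Matrices carry the trace inner product and the Frobenius norm, vectors the Euclidean norm, and derivatives the induced operator norms. The adjoint of $Dg(X)$ is $Dg(X)^*$, and $\Pi_Y$ is the projection onto $Y$.

## 2 Successive Linearization Method

Given $\alpha,\mu>0$ and $u^0\in\mathbb R^m$, define

$$\begin{aligned} h(u)&:=\max_{y\in Y_\alpha}\Big\{\langle y,u\rangle-\frac\mu2\|y\|^2\Big\},\qquad \lambda^0:=\nabla h(u^0),\\ H(u)&:=\max_{y\in Y_\alpha}\Big\{\langle y,u\rangle-\frac\mu2\|y\|^2+\frac\mu4\|y-\lambda^0\|^2\Big\}. \end{aligned}\tag{4}$$

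Both functions are convex and differentiable. Their gradients are the unique maximizers

$$\nabla h(u)=\Pi_{Y_\alpha}(u/\mu),\qquad \nabla H(u)=\Pi_{Y_\alpha}(2u/\mu-\lambda^0).$$

The function $h$ is Nesterov's smoothing [12] of $\alpha\|u_+\|$. It defines the merit function, whereas $H$ defines the subproblems.

**Algorithm 2.1** *(Successive Linearization Method with Momentum)*

**(S.0)** Choose $\tau\in[\frac12,2]$ and $X^0\succeq0$. Set $\alpha_0=c_0=\varepsilon_0=N_0=1$ and $k:=0$.

**(S.1)** Write $\alpha,c,\varepsilon,N$ for $\alpha_k,c_k,\varepsilon_k,N_k$, and put

$$\delta:=\varepsilon^\tau,\qquad \mu:=\frac{\delta}{4\alpha^2},\qquad s:=\frac{N\varepsilon}{2c},\qquad \theta:=\frac{cs^2}{16}=\frac{N^2\varepsilon^2}{64c}. \tag{5}$$

Define $h,\lambda^0,H$ by (4) with $u^0:=g(X^k)$, and let $P(X):=f(X)+h(g(X))$. Set $Z^0:=X^k$, $\Delta^0:=0$ and $j:=1$.

**(S.2)** Compute the unique solution $\Delta^j$ of

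$$\min_\Delta\ \frac c2\|\Delta-\Delta^{j-1}\|^2+\langle Df(Z^{j-1}),\Delta\rangle+H\big(g(Z^{j-1})+Dg(Z^{j-1})\Delta\big)\quad\text{s.t.}\quad Z^{j-1}+\Delta\succeq0. \tag{6}$$

Set $Z^j:=Z^{j-1}+\Delta^j$ and

$$\begin{aligned} f^j&:=f(Z^{j-1})+\langle Df(Z^{j-1}),\Delta^j\rangle,& u^j&:=g(Z^{j-1})+Dg(Z^{j-1})\Delta^j,\\ \lambda^j&:=\nabla H(u^j),& U^j&:=c(\Delta^j-\Delta^{j-1})+Df(Z^{j-1})+Dg(Z^{j-1})^*\lambda^j . \end{aligned}\tag{7}$$

Compute the linearization error and the averaged triple

$$E_j:=|f(Z^j)-f^j|+\alpha\|g(Z^j)-u^j\|,\qquad T^j=(\bar Z^j,\bar\lambda^j,\bar U^j):=\frac1j\sum_{i=1}^j(Z^{i-1},\lambda^i,U^i).$$

**(S.3)** Carry out the first of the following cases that applies, and go to (S.4). If none applies, set $j\leftarrow j+1$ and go to (S.2).

- (a) If $\operatorname{gap}(T^j)<(2-\operatorname{res}(T^j))\,v(\bar Z^j)$, the iteration is *infeasible*. Set $\alpha_{k+1}:=2\alpha$, $c_{k+1}:=2c$, $N_{k+1}:=1$.
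- (b) If $E_j>\max\{\theta,\frac c{16}\|\Delta^j\|^2\}$, it is *inaccurate*. Set $c_{k+1}:=2c$, $N_{k+1}:=1$.
- (c) If $P(Z^j)\le P(X^k)-\theta$, it is *successful*. Set $X^{k+1}:=Z^j$. If $(2N)^4\varepsilon^2\le\min\{\varepsilon,\delta\}$, set $N_{k+1}:=2N$.
- (d) If $\operatorname{res}(T^j)\le\varepsilon$ and $\operatorname{gap}(T^j)\le\delta$, it is *critical*. Output $T^j$, and set $\varepsilon_{k+1}:=\varepsilon/2$, $N_{k+1}:=1$.
- (e) If $\|\Delta^j\|>s$ or $j=N$, it is *unsuccessful*. Set $N_{k+1}:=N/2$.

**(S.4)** Those of $X^k,\alpha_k,c_k,\varepsilon_k,N_k$ that were not updated keep their values. Set $k\leftarrow k+1$ and go to (S.1).

Let us explain the construction. An iteration consists of at most $N$ linearization steps with undamped momentum. It aims either at a decrease of order $N^2\varepsilon^2$ or at a nearly stationary average. Undamped momentum, restarts, averaging and the use of the trapezoidal rule in the analysis come from the unconstrained method of Marumo and Takeda [11]. The implicit treatment of the constraints in a two-step recursion resembles time-stepping schemes for impact problems [13].

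Nonlinear constraints add a difficulty. Averaging produces an error proportional to the distance travelled times the variation of the multipliers, and for degenerate constraints this variation need not be small. This is the reason for using $H$. It majorizes $h$ with a surplus that grows quadratically in $\lambda^j-\lambda^0$, so that a large change of the multipliers yields a decrease of $P$.

The updating rules keep $N$ a power of two (Theorem 2.5 shows $N\ge1$), and they ensure

$$c\ge\alpha\ge1,\qquad \varepsilon\le1,\qquad N^4\varepsilon^2\le\min\{\varepsilon,\delta\}. \tag{8}$$

Since $U^j$ is the gradient of the objective of (6) at its solution, we also have

$$Z^j\succeq0,\qquad U^j\succeq0,\qquad\langle U^j,Z^j\rangle=0. \tag{9}$$

In particular, $T^j$ is a triple with $\bar\lambda^j\in Y_\alpha$. For the rest of this section, we fix one iteration.

**Lemma 2.2** *The function $h$ is nonnegative and Lipschitz continuous with constant $\alpha$. For all $u\in\mathbb R^m$:*

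*(a) $\alpha\|u_+\|-\delta/8\le h(u)\le\alpha\|u_+\|$.*

*(b) $H(u^0)=h(u^0)$ and $H(u)\ge h(u)+\frac\mu{16}\|\nabla H(u)-\lambda^0\|^2$.*

*(c) $\langle\nabla H(u),u\rangle\ge h(u)-\delta/8$.*

**Proof.** The first statement and (a) follow from (4) and $\mu\alpha^2/2=\delta/8$.

By strong concavity, $\langle y,u^0\rangle-\frac\mu2\|y\|^2\le h(u^0)-\frac\mu2\|y-\lambda^0\|^2$ on $Y_\alpha$. Together with $H\ge h$, this gives $H(u^0)=h(u^0)$.

Now let $y:=\nabla H(u)$ and $z:=\nabla h(u)$. The optimality conditions in (4) yield

$$\langle u-\mu z,y-z\rangle\le0,\qquad \big\langle u-\mu y+\tfrac\mu2(y-\lambda^0),z-y\big\rangle\le0.$$

Adding them gives $\|y-z\|\le\frac12\|y-\lambda^0\|$, hence $\|z-\lambda^0\|\ge\frac12\|y-\lambda^0\|$. Inserting $z$ in the definition of $H(u)$ proves (b). Finally,

$$\langle y,u\rangle=H(u)+\tfrac\mu2\|y\|^2-\tfrac\mu4\|y-\lambda^0\|^2\ge h(u)-\tfrac\mu2\|\lambda^0\|^2,$$

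which proves (c). □

The next lemma is an energy inequality. Put $Z^{-1}:=Z^0$, $u^{-1}:=u^0$, $E_0:=0$ and

$$d_j:=P(Z^j)-P(X^k),\qquad \ell(X):=f(X)+\langle\lambda^1,g(X)\rangle .$$

Its error terms are

$$\begin{aligned} t_i&:=\langle D\ell(Z^{i-1})+D\ell(Z^i),\Delta^i\rangle-2\big(\ell(Z^i)-\ell(Z^{i-1})\big),\\ e^i&:=u^{i-2}-g(Z^{i-1})+Dg(Z^{i-1})\Delta^{i-1},\\ R_j&:=\sum_{i=1}^{j-1}|t_i|+\sum_{i=2}^j\|\lambda^i-\lambda^1\|\,\|e^i\|. \end{aligned}$$

Note that $0=R_1\le R_2\le\cdots$.

**Lemma 2.3** *Every step $j\ge1$ of the iteration satisfies*

$$d_j+d_{j-1}+c\|\Delta^j\|^2+\frac\mu{16}\|\lambda^j-\lambda^0\|^2\le E_j+2E_{j-1}+R_j. \tag{10}$$

**Proof.** Let $\tilde H(u):=H(u)-\langle\lambda^1,u\rangle$. This function is convex, with gradient $\lambda^i-\lambda^1$ at $u^i$ for $i\ge1$. By (9),

$$\langle U^i,\Delta^i+\Delta^{i-1}\rangle=\langle U^i,Z^i-Z^{i-2}\rangle\le0.$$

Insert the definition of $U^i$. Using $Dg(Z^{i-1})(\Delta^i+\Delta^{i-1})=u^i-u^{i-2}+e^i$ and the convexity of $\tilde H$, we get

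$$c\big(\|\Delta^i\|^2-\|\Delta^{i-1}\|^2\big)+\langle D\ell(Z^{i-1}),\Delta^i+\Delta^{i-1}\rangle+\tilde H(u^i)-\tilde H(u^{i-2})\le\|\lambda^i-\lambda^1\|\,\|e^i\|.$$

We sum over $i=1,\dots,j$. The terms containing $D\ell$ add up to

$$2\ell(Z^{j-1})-2\ell(Z^0)+\langle D\ell(Z^{j-1}),\Delta^j\rangle+\sum_{i=1}^{j-1}t_i .$$

Moreover, $\ell(Z^0)+\tilde H(u^0)=P(X^k)$ by Lemma 2.2(b), and $\ell(Z^{j-1})+\langle D\ell(Z^{j-1}),\Delta^j\rangle=f^j+\langle\lambda^1,u^j\rangle$. Hence

$$c\|\Delta^j\|^2+\big[f^j+H(u^j)\big]+\big[\ell(Z^{j-1})+\tilde H(u^{j-1})\big]-2P(X^k)\le R_j.$$

By Lemma 2.2, the first bracket is at least $P(Z^j)-E_j+\frac\mu{16}\|\lambda^j-\lambda^0\|^2$. The second equals

$$f(Z^{j-1})+\langle\lambda^1,g(Z^{j-1})-u^{j-1}\rangle+H(u^{j-1}),$$

which is at least $P(Z^{j-1})-2E_{j-1}$. This gives (10). □

Suppose that the iteration is unsuccessful and ends at step $j$. Then (a)–(d) failed at all steps, and (e) failed before step $j$. Therefore

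$$\begin{aligned} &d_i\ge-\theta,\quad E_i\le\max\{\theta,\tfrac c{16}\|\Delta^i\|^2\}&&(0\le i\le j),\\ &\|\Delta^i\|\le s,\quad E_i\le\theta&&(0\le i<j). \end{aligned}\tag{11}$$

If $j=N$, we write $T^N=(\bar Z,\bar\lambda,\bar U)$ and define

$$\zeta:=\Big\|\frac1N\sum_{i=1}^N\big(Df(Z^{i-1})+Dg(Z^{i-1})^*\lambda^i\big)-Df(\bar Z)-Dg(\bar Z)^*\bar\lambda\Big\|.$$

We also let $\omega$ be the maximum of

$$|f(Z')-f(Z)-\langle Df(Z),Z'-Z\rangle|+\alpha\|g(Z')-g(Z)-Dg(Z)(Z'-Z)\|$$

over all $Z,Z'$ in the convex hull of $Z^0,\dots,Z^{N-1}$.

**Lemma 2.4** *Suppose that an unsuccessful iteration ends at step $j$ with $R_j\le\theta$. Then $j=N$ and $\|\Delta^N\|\le s$. Furthermore, $\zeta>\varepsilon/2$ or $\omega>\delta/16$.*

**Proof.** If $\|\Delta^j\|>s$, then (10) and (11) give $15\theta<\frac{15}{16}c\|\Delta^j\|^2\le5\theta$, which is impossible. Hence $\|\Delta^j\|\le s$ and $j=N$. It follows from (11) and (10) that $E_i\le\theta$ and $d_i\le5\theta$ for all $i\le N$.

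Averaging the definition of $U^i$ in (7) yields

$$\operatorname{res}(T^N)\le\frac cN\|\Delta^N\|+\zeta\le\frac\varepsilon2+\zeta.$$

To estimate the gap, replace $f$ and $g$ in $p_\alpha$ by their linearizations at $\bar Z$. The resulting function is convex, equals $p_\alpha$ at $\bar Z$, and differs from $p_\alpha$ by at most $\omega$ at $Z^0,\dots,Z^{N-1}$. Jensen's inequality and Lemma 2.2(a) give

$$p_\alpha(\bar Z)\le P(X^k)+5\theta+\delta/8+\omega.$$

Next consider the linearization of $\mathcal L(\cdot,\lambda^i,U^i)$ at $Z^{i-1}$. By (9), Lemma 2.2(c) and (11), its value at $Z^i$ is

$$f^i+\langle\lambda^i,u^i\rangle\ge P(Z^i)-E_i-\delta/8\ge P(X^k)-2\theta-\delta/8.$$

Its gradient $c(\Delta^{i-1}-\Delta^i)$ has norm at most $2cs$, and $\|\bar Z-Z^i\|\le Ns$. Since $2cNs^2=32N\theta$, we obtain

$$\mathcal L(\bar Z,\lambda^i,U^i)\ge P(X^k)-2\theta-\delta/8-32N\theta-\omega.$$

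The average of the left-hand sides is $\mathcal L(T^N)$. By (5) and (8), $N\theta\le\delta/64$. Thus

$$\operatorname{gap}(T^N)\le39N\theta+\frac\delta4+2\omega\le\frac78\delta+2\omega.$$

As case (d) did not apply, the assertion follows. □

**Theorem 2.5** *No iteration with $N=1$ is unsuccessful, so Algorithm 2.1 is well-defined. The output of a critical iteration $k$ is $(\varepsilon_k,\varepsilon_k^\tau)$-stationary.*

**Proof.** For $N=1$ we have $R_1=\zeta=\omega=0$, so Lemma 2.4 excludes case (e). In a critical iteration, case (a) has failed and $\operatorname{res}(T^j)\le\varepsilon\le1$. Hence $v(\bar Z^j)\le\operatorname{gap}(T^j)\le\delta$, and (2) follows from (3). □

## 3 Convergence Analysis

In this section, $f$ and $g$ are merely continuously differentiable. For $\sigma\in(0,1]$, we call $X\succeq0$ *$\sigma$-regular* if there is $Z\succeq0$ with

$$\|Z-X\|\le v(X),\qquad \big\|\big(g(X)+Dg(X)(Z-X)\big)_+\big\|\le(1-\sigma)v(X). \tag{12}$$

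Related lower bounds on the slope of the violation are common in complexity analysis; see, e.g., [10]. We use the following condition at a point $X^*\succeq0$.

**(B):** There is $\sigma\in(0,1]$ such that all $X\succeq0$ near $X^*$ are $\sigma$-regular.

**Lemma 3.1** *Let $\mathcal F$ be the feasible set of* (1). *Condition (B) holds at $X^*\succeq0$ in each of the following cases:*

*(a) $X^*\in\mathcal F$, and there is $\kappa\ge1$ with $\operatorname{dist}(X,\mathcal F)\le\kappa v(X)$ for all $X\succeq0$ near $X^*$.*

*(b) Some $Z'\succeq0$ satisfies $\|(g(X^*)+Dg(X^*)(Z'-X^*))_+\|<v(X^*)$.*

*(c) $K=\mathbb R^m_+$, and the condition in (A.4) holds at $X^*$.*

**Proof.** In cases (a) and (b), there are $\kappa\ge1$ and $\sigma'\in(0,1]$ such that each $X\succeq0$ near $X^*$ admits $Z'\succeq0$ with

$$\|Z'-X\|\le\kappa v(X),\qquad\|(g(X)+Dg(X)(Z'-X))_+\|\le(1-\sigma')v(X).$$

In case (b), this follows by continuity. In case (a), let $Z'$ be a point of $\mathcal F$ nearest to $X$. The linearization error is then $o(\|Z'-X\|)$ as $X\to X^*$, so $\sigma'=\frac12$ works. By convexity, $Z:=X+(Z'-X)/\kappa$ satisfies (12) with $\sigma=\sigma'/\kappa$.

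Now consider (c). At a feasible point, (A.4) is the dual form of Robinson's constraint qualification, which implies the error bound in (a) by [14]. Let $X^*$ be infeasible, and suppose that (b) fails. Then $X^*$ minimizes $\|(g(X^*)+Dg(X^*)(Z-X^*))_+\|$ over $Z\succeq0$. The gradient of this function at $X^*$ is $U=Dg(X^*)^*\lambda$ with $\lambda=g(X^*)_+/v(X^*)\ne0$. Hence $U\succeq0$ and $\langle U,X^*\rangle=0$, contrary to (A.4). □

Condition (B) is strictly weaker than (A.4), as $n=1$, $g(X)=(X-1,1-X)$ and $X^*=1$ show. Its purpose is to bound the penalty parameter.

**Lemma 3.2** *If case (a) of (S.3) applies and $\bar Z^j$ is $\sigma$-regular, then $\alpha<(2+\|Df(\bar Z^j)\|)/\sigma$.*

**Proof.** Write $T^j=T=(X,\lambda,U)$, let $b:=\operatorname{res}(T)+\|Df(X)\|$, and take $Z$ from (12). Since $\lambda\in Y_\alpha$ and $\langle U,Z\rangle\ge0$,

$$\begin{aligned}(1-\sigma)\alpha v(X)&\ge\langle\lambda,g(X)\rangle+\langle Dg(X)^*\lambda,Z-X\rangle\\&\ge\langle\lambda,g(X)\rangle-\langle U,X\rangle-b\,v(X)=\alpha v(X)-\operatorname{gap}(T)-b\,v(X).\end{aligned}$$

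The inequality in case (a) now gives $\sigma\alpha v(X)<(2+\|Df(X)\|)v(X)$, and the claim follows. □

We attach the index $k$ to $P$, $\delta$ and $\theta$ when needed. If $f_{\rm low}$ is a lower bound for $\{f(X^k)\}$, we put

$$Q_k:=\frac{P_k(X^k)-f_{\rm low}+\delta_k/4}{\alpha_k}\ge0.$$

**Lemma 3.3** *The sequence $\{Q_k\}$ is nonincreasing. A successful iteration satisfies*

$$\alpha_k(Q_k-Q_{k+1})=P_k(X^k)-P_k(X^{k+1})\ge\theta_k.$$

**Proof.** Only critical and infeasible iterations require an argument. In a critical iteration, (4) gives $P_{k+1}\le P_k+(\delta_k-\delta_{k+1})/8$. In an infeasible iteration, Lemma 2.2(a) gives, at the point $X^k$,

$$P_{k+1}-f_{\rm low}\le p_{2\alpha_k}-f_{\rm low}\le2(p_{\alpha_k}-f_{\rm low})\le2(P_k-f_{\rm low})+\delta_k/4.$$

In both cases $Q_{k+1}\le Q_k$. □

**Proposition 3.4** *Suppose that $\{X^k\}$ is bounded and that (B) holds at its accumulation points. Then the points $Z^j$ of all iterations lie in one compact convex set, $\alpha_k$ is eventually constant, and there are infinitely many critical iterations.*

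**Proof.** Whenever step $j$ is computed, the points $Z^0,\dots,Z^{j-1}$ and $\bar Z^j$ lie within distance $Ns\le1/c$ of $X^k$, by (8). Hence $\|Df\|$ and $\|Dg\|$ are bounded at all these points by some $B$. By (7) and (9), $Z^j$ is the projection of

$$Z^{j-1}+\Delta^{j-1}-\frac1c\big(Df(Z^{j-1})+Dg(Z^{j-1})^*\lambda^j\big)$$

onto the positive semidefinite cone. As the projection is nonexpansive,

$$\|\Delta^j\|\le s+\frac{(1+\alpha)B}{c}\le\frac{1+2\alpha B}{c}\le1+2B. \tag{13}$$

This proves the first statement.

Suppose that there are infinitely many infeasible iterations. Then $c_k\ge\alpha_k\to\infty$. Along a subsequence of these iterations, $X^k$ and the final averages $\bar Z^j$ converge to the same accumulation point. Condition (B) and Lemma 3.2 bound $\alpha_k$ along this subsequence, a contradiction.

Finally, suppose that only finitely many iterations are critical. Then $\alpha$ and $\varepsilon$ are eventually constant. If $c_k\to\infty$, then (13) and the uniform continuity of $Df$ and $Dg$ on compact sets give $E_j=o(1/c_k)$, uniformly in $j$. Since $\theta_k\ge\varepsilon^2/(64c_k)$, case (b) eventually ceases to apply, which contradicts $c_k\to\infty$. So $c$ is eventually constant as well, and all late iterations are successful or unsuccessful. Infinitely many are successful, because $N$ cannot be halved forever. Each of them lowers $Q_k$ by at least $\varepsilon^2/(64c\alpha)$, contradicting $Q_k\ge0$. □

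We can now prove the counterpart of [8, Theorem 4.4].

**Theorem 3.5** *Suppose that the sequence $\{X^k\}$ generated by Algorithm 2.1 is bounded and that (B) holds at its accumulation points. Then each of these points is a stationary point of* (1).

**Proof.** By Proposition 3.4, $\varepsilon_k\to0$. We consider only indices beyond the last infeasible iteration, so that $\alpha_k=\alpha$. Assume that an accumulation point $X^*$ is not stationary.

We claim that there are $\rho,\gamma>0$ such that the first step of iteration $k$ satisfies

$$c_k\|\Delta^1\|\ge\gamma\quad\text{for all large }k\text{ with }\|X^k-X^*\|\le\rho. \tag{14}$$

Otherwise, $X^k\to X^*$ and $\operatorname{res}(T^1)=c_k\|\Delta^1\|\to0$ along a subsequence. Along it, $\Delta^1\to0$, $u^1-g(X^k)\to0$, and $(\lambda^1,U^1)$ is bounded. Also $\langle U^1,X^k\rangle=-\langle U^1,\Delta^1\rangle\to0$. Lemma 2.2(a),(c) therefore gives

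$$\operatorname{gap}(T^1)=\alpha\|u^1_+\|-\langle\lambda^1,u^1\rangle+o(1)\le\delta_k/4+o(1)\to0.$$

Since case (a) fails, $v(X^k)\to0$ as well. By (3), any accumulation point of $(\lambda^1,U^1)$ satisfies the KKT conditions together with $X^*$. This contradiction proves (14).

For large $k$, (8) gives $N_k\varepsilon_k\le\varepsilon_k^{3/4}<\gamma$. An iteration covered by (14) then has $\|\Delta^1\|>s$. Either it is inaccurate at its first step, or (10) with $j=1$ gives

$$d_1\le-\tfrac{15}{16}c_k\|\Delta^1\|^2\le-\theta_k,$$

so that it is successful at its first step. In both cases it is not critical, and

$$\|X^{k+1}-X^k\|\le\frac{2\alpha}\gamma(Q_k-Q_{k+1}).$$

Choose a large index $l$ with $\|X^l-X^*\|+\frac{2\alpha}\gamma(Q_l-\lim_kQ_k)\le\rho$. By induction, $\|X^k-X^*\|\le\rho$ for all $k\ge l$. No iteration $k\ge l$ is then critical, contrary to Proposition 3.4. □

## 4 Complexity Issues

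We now count the subproblems (6). Each requires the evaluation of $f$, $g$ and their first derivatives at no more than two new points, $Z^j$ and $\bar Z^j$.

Let $\mathcal C$ be a convex set of positive semidefinite matrices, possibly unbounded, that contains the points $Z^j$ of all iterations. We consider three assumptions with constants $L\ge1$, $\bar\alpha$ and $f_{\rm low}$. The algorithm does not use these constants.

**(C.1):** We have $\alpha_k\le\bar\alpha$ for all $k$. On $\mathcal C$, $f\ge f_{\rm low}$, and $Df$, $Dg$ are Lipschitz continuous with constant $L$.

**(C.2):** The functions $f$, $g$ are twice continuously differentiable, and $D^2f$, $D^2g$ are Lipschitz continuous on $\mathcal C$ with constant $L$.

**(C.3):** We have $K=\mathbb R^m_+$ and $\|Df\|,\|Dg\|\le L$ on $\mathcal C$. With $\circ$ denoting the componentwise product, every iterate $X=X^k$ satisfies

$$\|w\|\le L\big(\|Dg(X)^*w-V\|+\|w\circ g(X)_-\|+\|VX\|\big)\quad\text{for all }w\in\mathbb R^m,\ V\in\mathcal S^{n\times n}.$$

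Assumption (C.3) is a uniform version of constraint nondegeneracy. It is not used for the main bound. Corollary 4.3 gives conditions that provide $\bar\alpha$.

Below, $C$ denotes positive constants that depend only on $L$ and $\bar\alpha$. Under (C.1) we have $E_j\le\alpha L\|\Delta^j\|^2$, so an inaccurate iteration has $c<16\alpha L$. The quotient $c_k/\alpha_k$ changes only in such iterations. Consequently,

$$c_k\le\bar c:=32L\bar\alpha\quad\text{for all }k. \tag{15}$$

The central step is to show that $N$ can be large without causing an unsuccessful iteration.

**Lemma 4.1** *Let (C.1) and (C.2) hold. There is $\eta\in(0,1]$, depending only on $L$ and $\bar\alpha$, with the following properties:*

*(a) No iteration with $N^6\varepsilon^2\le\eta\delta$ is unsuccessful.*

*(b) If (C.3) holds and $\tau\le1$, no iteration with $N^4\varepsilon\le\eta$ is unsuccessful.*

**Proof.** Consider an unsuccessful iteration that ends at step $j$, and put

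$$\chi:=\frac{N^4\varepsilon^2}{\min\{\varepsilon,\delta\}},\qquad W:=\max_{1\le i\le j}\|\lambda^i-\lambda^1\|,\qquad q:=\frac{R_j}\theta,\qquad r:=N^2\varepsilon\ge Ns.$$

Under the hypothesis of (a), we have $N^4\varepsilon^2/\delta\le\eta$, and $\delta\le\sqrt\varepsilon$ gives $N^4\varepsilon\le\eta^{2/3}$. Under the hypothesis of (b), $\chi=N^4\varepsilon$. In both cases, $\chi\le\eta^{2/3}$.

We first bound $q$ and $W$. By (11) and the error formula of the trapezoidal rule, $|t_i|\le Cs^3$ for $i<j$. For $2\le i\le j$, the vector

$$e^i=\big[u^{i-2}-g(Z^{i-2})\big]+\big[g(Z^{i-2})-g(Z^{i-1})+Dg(Z^{i-1})\Delta^{i-1}\big]$$

is a sum of two linearization errors over steps of length at most $s$. Thus $\|e^i\|\le Ls^2$. Since $\theta\ge s^2/16$, we get

$$q\le CN(s+W).$$

On the other hand, (10) and (11) give $\frac\mu{16}\|\lambda^i-\lambda^0\|^2\le(5+q)\theta$ for $1\le i\le j$. By (5),

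$$W\le8\sqrt{(5+q)\theta/\mu}\le C\sqrt{5+q}\,\frac{N\varepsilon}{\sqrt\delta}. \tag{16}$$

Both $Ns$ and $N^2\varepsilon/\sqrt\delta$ are at most $\sqrt\chi$. Hence $q/\sqrt{5+q}\le C\sqrt\chi$. The left-hand side is increasing in $q$, so $q\le1$ if $\eta$ is small enough.

Lemma 2.4 now applies. Thus $j=N$, all steps have length at most $s$, and

$$\zeta>\varepsilon/2\quad\text{or}\quad\omega>\delta/16. \tag{17}$$

The set $\{Z^0,\dots,Z^N\}$ has diameter at most $r$, so $\omega\le Cr^2\le C\chi\delta$. The matrix whose norm defines $\zeta$ equals

$$\frac1N\sum_{i=1}^N\big(D\ell(Z^{i-1})-D\ell(\bar Z)\big)+\frac1N\sum_{i=1}^N\big(Dg(Z^{i-1})-Dg(\bar Z)\big)^*(\lambda^i-\lambda^1).$$

Expand $D\ell$ about $\bar Z$ in the first sum. The linear terms cancel, because $\bar Z$ is the average of the $Z^{i-1}$. Therefore

$$\zeta\le C(r^2+rW)\le C(\chi\varepsilon+rW). \tag{18}$$

In case (a), (16) gives $rW\le CN^3\varepsilon^2/\sqrt\delta\le C\sqrt\eta\,\varepsilon$. For small $\eta$, the bounds on $\omega$ and $\zeta$ contradict (17).

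In case (b), we sharpen (16). Let $X=X^k$ and $1\le i\le N$. From (7),

$$\|Df(X)+Dg(X)^*\lambda^i-U^i\|\le2cs+Cr\le Cr,\qquad\|U^i\|\le C.$$

By (9), $U^iZ^i=0$, so $\|U^iX\|\le Cr$. If a component of $\lambda^i=\Pi_{Y_\alpha}(2u^i/\mu-\lambda^0)$ is positive, then so is the same component of $u^i$. It follows that

$$\|\lambda^i\circ g(X)_-\|\le\alpha\|u^i-g(X)\|\le Cr.$$

Applying (C.3) to $w=\lambda^i-\lambda^1$ and $V=U^i-U^1$ gives $W\le Cr$. Then (18) yields $\zeta\le C\chi\varepsilon$, and (17) is again contradicted for small $\eta$. □

This leads to the main result.

**Theorem 4.2** *Let (C.1) hold, let $\bar\varepsilon\in(0,1]$, and put $\Gamma:=p_1(X^0)-f_{\rm low}+1$. Algorithm 2.1 outputs an $(\bar\varepsilon,\bar\varepsilon^{\,\tau})$-stationary triple with $\|\lambda\|\le\bar\alpha$ after solving at most*

$$C\,\Gamma\,\bar\varepsilon^{\,-(2-\beta)}$$

*subproblems, where $C$ depends only on $L$ and $\bar\alpha$, and*

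*(a) $\beta=0$ without further assumptions;*

*(b) $\beta=(2-\tau)/6$ if (C.2) holds;*

*(c) $\beta=1/4$ if (C.2) and (C.3) hold and $\tau\le1$.*

*In case (b), the exponent $2-\beta$ equals $11/6$ for $\tau=1$ and $7/4$ for $\tau=\frac12$.*

**Proof.** Call a maximal run of iterations with the same $(\alpha,c,\varepsilon)$ a *phase*. A phase starts with $N=1$, and all its iterations except the last are successful or unsuccessful. Fix a phase, and let $\mathcal I$ and $\mathcal J$ be its sets of successful and unsuccessful iterations. Since $Q_0\le\Gamma$, Lemma 3.3, (5) and (15) give

$$\sum_{k\in\mathcal I}N_k^2\le64\,\bar c\,\bar\alpha\,\Gamma\varepsilon^{-2}. \tag{19}$$

Thus $\mathcal I$ is finite. So is the phase, since $N$ cannot be halved forever.

Take $\eta$ from Lemma 4.1, with $\eta:=1$ in case (a). Let $N_*$ be the largest power of two not exceeding $\max\{1,\eta\varepsilon^{-\beta}\}$. Then

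$$\tfrac12\eta\varepsilon^{-\beta}\le N_*\le\varepsilon^{-\beta}.$$

In all three cases $\beta\le\frac14\min\{1,2-\tau\}$, so $N_*^4\varepsilon^2\le\min\{\varepsilon,\delta\}$. By Theorem 2.5 and Lemma 4.1, no iteration with $N\le N_*$ is unsuccessful. Hence $N$ doubles until it reaches $N_*$ or the phase ends, and it does not fall below $N_*$ afterwards within the phase. With (19), we obtain

$$\sum_{k\in\mathcal I}N_k\le N_*+\frac1{N_*}\sum_{k\in\mathcal I}N_k^2\le C\Gamma\varepsilon^{\beta-2}.$$

Let $N_{\rm last}$ belong to the last iteration of the phase. Summing the changes of $N$ gives

$$N_{\rm last}-1\le\sum_{k\in\mathcal I}N_k-\frac12\sum_{k\in\mathcal J}N_k.$$

The number of subproblems in the phase is therefore at most

$$\sum_{k\in\mathcal I}N_k+\sum_{k\in\mathcal J}N_k+N_{\rm last}\le1+3\sum_{k\in\mathcal I}N_k\le C\Gamma\varepsilon^{\beta-2}.$$

Each phase ends by doubling $c$ or by halving $\varepsilon$. By (15), each value $\varepsilon=1,\frac12,\frac14,\dots$ is used in at most $1+\log_2\bar c$ phases, the last of which ends with a critical iteration. We sum over these values down to the one in $(\bar\varepsilon/2,\bar\varepsilon]$. The sum is geometric and gives the stated bound. By Theorem 2.5, the last output has the required accuracy. □

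**Corollary 4.3** *Let $\tau=1$.*

*(a) Suppose that the assumptions of Theorem 3.5 hold and that $f$ and $g$ have locally Lipschitz continuous second derivatives. Then Algorithm 2.1 outputs an $(\varepsilon,\varepsilon)$-stationary triple after $O(\varepsilon^{-11/6})$ subproblems.*

*(b) Suppose that (C.2) and the conditions on $f$ and $g$ in (C.1) hold, that $\|Df\|\le L$ on $\mathcal C$, and that every point of $\mathcal C$ is $\sigma$-regular. Then, for $\varepsilon\in(0,1]$, at most $C'\Gamma\varepsilon^{-11/6}$ subproblems are needed, where $C'$ depends only on $L$ and $\sigma$.*

*For general $\tau\in[\frac12,2]$, both statements hold for $(\varepsilon,\varepsilon^\tau)$-stationarity with the exponent $(10+\tau)/6$.*

**Proof.** In (a), Proposition 3.4 provides $\bar\alpha$ and a compact set $\mathcal C$, so (C.1) and (C.2) hold. In (b), Lemma 3.2 shows that we may take $\bar\alpha=2(2+L)/\sigma$. Now apply Theorem 4.2(b). □

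We close by showing that the exponent $7/4$ in Theorem 4.2(b) for $\tau=\frac12$ is optimal. Zhou [15] considers functions $\varphi:\mathbb R^d\to\mathbb R$ with fixed Lipschitz constants for the gradient and the Hessian, a fixed bound on $\varphi(0)-\inf\varphi$, and arbitrary $d$. It is proved there that every deterministic first-order method needs $\Omega(\varepsilon^{-7/4})$ evaluations in the worst case to find $x$ with $\|\nabla\varphi(x)\|\le\varepsilon$.

Given such a function, let $n=d+1$, $K=\mathbb R_+$, $g\equiv-1$, $X^0=I$ and $f(X):=\varphi(x)$ with $x=(X_{1n},\dots,X_{dn})$. Since $v\equiv0$, (C.1) and (C.2) hold with $\bar\alpha=1$, and with $L$ and $\Gamma$ bounded independently of $d$. The smallest eigenvalue of $Df(X)$ is $-\frac12\|\nabla\varphi(x)\|$. Every triple therefore satisfies $\operatorname{res}(T)\ge\frac12\|\nabla\varphi(x)\|$, and the lower bound carries over.

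## 5 Final Remarks

Algorithm 2.1 retains the convergence property of [8] without assumptions on the steps and under a weaker regularity condition. With Lipschitz continuous second derivatives, it also lowers the exponent $2$ of linearization methods to $11/6$ for the conditions (2) with $\delta=\varepsilon$.

We have not shown that $11/6$ is optimal. For $\delta=\varepsilon$ and degenerate constraints, the best dimension-free exponent lies between $7/4$ and $11/6$. Our bounds count evaluations and exactly solved subproblems, whose arithmetic cost does depend on $n$ and $m$. The constants in the algorithm were chosen for the proofs, and no numerical experiments have been carried out.

## A Reformulation of Subproblems

Expand the square in (4) and use $-\frac\mu4\|y\|^2=\min_w\{\frac1\mu\|w\|^2-\langle y,w\rangle\}$. Since $Y_\alpha$ is compact and convex, the minimax theorem gives

$$H(u)=\frac\mu4\|\lambda^0\|^2+\min_{w\in\mathbb R^m}\Big\{\alpha\big\|\big(u-\tfrac\mu2\lambda^0-w\big)_+\big\|+\frac1\mu\|w\|^2\Big\}.$$

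As $\|a_+\|=\min\{\|\xi\|:\xi-a\in K\}$, subproblem (6) is equivalent to

$$\begin{aligned}\min_{\Delta,\xi,w}\quad&\frac c2\|\Delta-\Delta^{j-1}\|^2+\langle Df(Z^{j-1}),\Delta\rangle+\alpha\|\xi\|+\frac1\mu\|w\|^2\\ \text{s.t.}\quad&\xi+w+\tfrac\mu2\lambda^0-g(Z^{j-1})-Dg(Z^{j-1})\Delta\in K,\qquad Z^{j-1}+\Delta\succeq0.\end{aligned}$$

The norm and the squared norms have second-order cone representations. If $K$ is a product of polyhedral, second-order and positive semidefinite cones, the subproblem thus belongs to the same class of linear conic programs as the one in [8].
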